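\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Any Fixed Number of Linear Iterations in Constantly Many Rounds\\ with Overlapping Storage and Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of communication rounds needed to run $n$ iterations of $x\leftarrow Ax+y$ when each worker stores a fraction $\mu$ of the $N\times N$ matrix $A$. Here $n$ is fixed and $N$ grows. We show that if $\mu>1/\ell$, then $\ell$ rounds and a number of workers \emph{independent of $n$} suffice, with $O(N^{2-\delta})$ communication for a very small $\delta=\delta(n,\ell)>0$. For example, three workers that each hold two thirds of $A$ need only two rounds. For linear storage and smooth real-valued messages this threshold is sharp: if $\mu<1/\ell$, any fixed number of workers needs $\Omega(N^2)$ communication once $n$ is large. A coded variant of our algorithm tolerates stragglers with a recovery threshold linear in $n$.
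\end{abstract}

\section{Introduction}
When the matrix of a linear system is spread over several machines, an iterative solver normally synchronizes them after every iteration. Haddadpour, Yang, Chaudhari, Cadambe and Grover \cite{polylin} showed that redundant storage can remove most of these rounds. Their algorithms PolyLin and MRPolyLin store linear combinations of blocks of $A$ and perform $n$ iterations in $\ell$ rounds. However, the number of workers they need is exponential in $n/\ell$. On a given cluster, their number of rounds is therefore still proportional to $n$.

This paper asks whether that is unavoidable. Two shortcuts must be excluded. The pre-processing must not simply compute $A^n$, so we require it to be linear, as in \cite{polylin}. The workers must not simply send $A$ to the master, so we require $o(N^2)$ communication. Under these conditions one expects the rounds to grow with $n$, since every iteration needs all of $A$ and the result of the previous iteration. We show that they need not grow at all. Roughly speaking, it is enough for the computation to visit each part of $A$ once.

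\subsection*{Summary of Contributions}
In all our results, $N$ tends to infinity and the other parameters are fixed.

Our main contribution is the \emph{SweepLin} algorithm of Section \ref{sec:alg}. For any storage fraction $\mu>1/\ell$, it computes the $n$-th iterate exactly in $\ell$ rounds with $O(N^{2-\delta})$ communication. Neither the number of workers nor the placement of the data depends on $n$. SweepLin also produces a whole Krylov basis, so it can run conjugate gradients. Reducing the rounds of such non-stationary methods was left open in \cite{polylin}. A coded variant waits only for the fastest $O(n)$ workers in each round.

SweepLin works by changing the order of the factors in a matrix product. We show that two adjacent factors can be exchanged once a subquadratic sketch of their product is published, and that all the sketches needed to move one part of $A$ past the rest can be published in a single round.

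Section \ref{sec:tradeoff} gives converses. They apply to exact computation with smooth real-valued messages, which may be nonlinear and adaptive.
\begin{itemize}
\item If $\mu<1/\ell$, no fixed number of workers achieves $\ell$ rounds and $o(N^2)$ communication for all $n$, whatever linear code is stored. So the optimal number of rounds is exactly $\lceil 1/\mu\rceil$ whenever $1/\mu$ is not an integer.
\item For $P$ workers that store linear combinations of blocks, the storage fraction at which the number of rounds stops growing with $n$ is $\Theta(1/\sqrt P)$. At this order of storage, the method of \cite{polylin} halves the number of rounds.
\item With fixed numbers of rounds and workers and linear storage $\mu<1$, the communication for large $n$ must exceed $N$ by a polynomial factor.
\end{itemize}

The price of SweepLin is its communication. Our $\delta$ is doubly exponentially small in $n\ell$, so the algorithm beats sending the whole matrix only for astronomically large $N$. It settles what is possible in principle and is not a practical solver.

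\subsection*{Related Works}
\textbf{1) Coded computing:} PolyLin builds on the codes of Dutta et al.\ \cite{matdot} for products of many matrices, and multivariate variants appear in \cite{gomez}. The recovery thresholds of these codes are exponential in the length of the product. We obtain straggler resilience by applying Lagrange coding \cite{lcc} to our uncoded algorithm.

\textbf{2) Round lower bounds and overlapping inputs:} Arjevani and Shamir \cite{as} prove that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed for quadratics of condition number $\kappa$. Their machines hold separate data and obey a span condition. Their unrestricted $\Omega(N^2)$ bound covers one round, and they ask for multi-round versions. Corollary \ref{cor:krylov} shows that, against subquadratic communication, no such version can extend to overlapping storage. Oracle lower bounds such as \cite{dem} count matrix--vector products, which we do not restrict. Overlap is known to permit unexpected protocols for pointer jumping \cite{bc}. Our converses use the smooth-message model of Abelson \cite{abelson}, together with ideas from \cite{nw,gs,vw} that we point out where they occur.

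\textbf{3) Non-rigidity and sums of squares:} Lemma \ref{lem:transpose} splits the transpose into two maps that have low rank in different senses. Its proof is the interpolation argument of Alman and Williams \cite{aw} for Walsh--Hadamard matrices. Splittings of this type underlie Hrube\v{s}'s subquadratic sum-of-squares formulas \cite{hrubes} and the recent formulas of \cite[Theorem 35]{ring}, and we do not claim the splitting phenomenon as new. Our contribution is its use to eliminate rounds, and the matching converses.

\section{Background}
\textbf{Preliminaries on iterative methods:} Stationary solvers such as the Jacobi method and gradient descent have the form $x^{(k+1)}=Ax^{(k)}+Qy$. We take $Q=I$ and comment on general $Q$ in Section \ref{sec:sweep}. The task is then to compute
\begin{equation}\label{eq:iter}
x^{(n)}=A^nx^{(0)}+(A^{n-1}+\dots+I)\,y
\end{equation}
for arbitrary inputs $A$, $x^{(0)}$ and $y$.

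\textbf{Notation:} We write $Y^*$ for a factor that is either $Y$ or $Y^\top$, with the choice made separately at each occurrence. A \emph{$Y$-word of length $k$} is a product $G_0Y^*G_1\cdots Y^*G_k$, and the matrices $G_i$ are its \emph{coefficients}. A \emph{part} of $A$ is obtained by keeping the entries in a fixed set of positions and setting the others to zero. Constants in $O(\cdot)$ and $\Omega(\cdot)$ bounds on communication may depend on every parameter except $N$.

\section{Setup and Baseline Algorithms}
\textbf{Setup:} There are one master and $P$ workers. Offline, worker $i$ stores $L_i(A)$, where $L_i$ is a linear map of rank at most $\mu N^2$. The master keeps nothing about $A$. Online, the master receives $x^{(0)}$ and $y$. In each of $\ell$ rounds it sends messages to the workers and collects their replies, and at the end it outputs $x^{(n)}$. The \emph{recovery threshold} is $K$ if any $K$ replies per round suffice. Without stragglers, $K=P$.

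\emph{Communication cost:} We count transmitted scalars. Our upper bounds count both directions. Our lower bounds count only what the master receives, and let it broadcast for free.

\emph{Block codes:} Fix $q$ dividing $N$ and view $A$ as a $q\times q$ array of blocks. In a \emph{block code}, each worker stores at most $\mu q^2$ scalar linear combinations of the blocks. The codes of \cite{polylin} have this form.

\emph{Smooth protocols:} A discontinuous function can pack all of $A$ into one real number, so lower bounds over $\R$ need a regularity condition. Fix $K$ workers that reply in every round. We call the protocol \emph{smooth} if there is an input near which it is correct, its message lengths are constant, and its message and output functions are $C^{n+1}$ near the arguments they receive. This covers protocols made of finitely many arithmetic operations and comparisons, since on some open set of inputs they follow one branch and agree with a rational protocol.

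\textbf{Baselines:} Splitting the rows of $A$ among the workers gives $\mu=1/P$ and $n$ rounds. For an integer $m$ and $2\ell\mid n$, MRPolyLin \cite{polylin} uses $\ell$ rounds with $\mu=(n/\ell+1)/m$ and $K=2m^{n/(2\ell)}-1$.

\section{A constant-round distributed linear solver}\label{sec:alg}
In this section we work over any field of characteristic other than $2$.

\subsection{A property of the transpose}
We begin with an example. Evaluating $CBCx$ from right to left uses $C$, then $B$, then $C$ again. However,
\[
CBCx=B^\top(C^\top Cx)+(CB-B^\top C^\top)(Cx).
\]
The matrix $CB-B^\top C^\top$ is skew-symmetric, so it is described by fewer than $N^2/2$ scalars. It is also linear in $B$, so workers who each hold $C$ and a share of $B$ can publish it together. In the same round they publish $Cx$ and $C^\top Cx$, and $C$ is never needed again. The next lemma improves the saving from a factor of two to a power of $N$, at the cost of more terms.

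\begin{lemma}\label{lem:transpose}
Let $N$ be a power of two and $0<\alpha\le1$. There are $J\le N^\alpha$ pairs of $N\times N$ matrices $(S_j,T_j)$, and a linear map $R$ on $N\times N$ matrices of rank at most $2N^{2-\alpha^4/320}$, such that for all $Z$,
\[
Z=\sum_{j=1}^J S_jZ^\top T_j+R(Z).
\]
\end{lemma}

The proof is in Appendix \ref{app:transpose}. Taking $Z=FB$ gives the exchange rule
\begin{equation}\label{eq:swap}
FB=\sum_{j=1}^J(S_jB^\top)(F^\top T_j)+R(FB).
\end{equation}
In each term of the sum, $F$ has moved to the right of $B$. In the last term, $F$ has disappeared into a matrix that is cheap to publish, by giving its coordinates in a fixed basis of the image of $R$. In neither case is $F$ left behind, so the rule can be applied repeatedly without waiting for any reply.

\subsection{SweepLin: eliminating one part of the matrix per round}\label{sec:sweep}
Let the workers store uncoded entries of $A$, and write $A=A_1+\dots+A_\ell$ as a sum of disjoint parts. \emph{Team $g$} is the set of workers that hold all of $A_g$. We call the placement \emph{$\ell$-staged} if the parts can be chosen so that, for every $g$, team $g$ is nonempty and each entry of $A_{g+1},\dots,A_\ell$ is held by some member of team $g$. Here are three examples, with rounding ignored.
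\begin{enumerate}
\item[(i)] Split $A$ into thirds and give each pair of thirds to one of three workers. This is $2$-staged with $\mu=2/3$: let $A_1$ be the first third and $A_2$ the rest.
\item[(ii)] Take $\ell$ equal parts. For each $g<\ell$, use $p$ workers that hold $A_g$ and share the later parts equally. One more worker holds $A_\ell$. Then $P=(\ell-1)p+1$ and $\mu\le1/\ell+1/p$.
\item[(iii)] Index $P=r^2+r+1$ equal parts by the points of a projective plane of order $r$, and give each worker one line. This is $P$-staged with $\mu=(r+1)/P$, which is asymptotic to $1/\sqrt P$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For all $n$ and $\ell$ there is $\delta>0$, with $\log(1/\delta)=O(4^{n\ell})$, such that on any $\ell$-staged placement SweepLin computes $x^{(n)}$ exactly in $\ell$ rounds, with $O(N^{2-\delta})$ communication.
\end{theorem}

Pad the inputs with zeros so that $N$ is a power of two. The master forwards everything it knows to all workers, and we call this information \emph{public}. At the start of round $g$, the following invariant holds.
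\begin{quote}
The vector $x^{(n)}$ is a sum of terms $Wv$. In each term, $v$ is a public vector and $W$ is an $(A_g+\dots+A_\ell)$-word of length at most $n$ with public coefficients.
\end{quote}
For $g=1$ this is \eqref{eq:iter}.

\medskip
\noindent\textbf{Algorithm 1: SweepLin.}
\begin{enumerate}
\item \textbf{Round $g<\ell$.} Put $C=A_g$, $B=A_{g+1}+\dots+A_\ell$ and $Y=C+B$. For each current term $G_0Y^*G_1\cdots Y^*G_hv$, do the following.
\begin{enumerate}
\item Start a list with the single pair $(W,F)=(I,G_0)$.
\item For $k=1,\dots,h$, write the $k$-th factor $Y^*$ as $C^*+B^*$. Apply Lemma \ref{lem:transpose} with the parameter $\alpha_{(g-1)n+k}$ fixed in Appendix \ref{app:cost}. Replace each pair $(W,F)$ by the $J+2$ pairs
\[
\big(W,\ FC^*G_k\big),\qquad \big(W\,R(FB^*),\ G_k\big),\qquad \big(WS_j(B^*)^\top,\ F^\top T_jG_k\big)\quad(1\le j\le J).
\]
\item Team $g$ publishes every matrix $R(FB^*)$ that occurred in (b), and the vector $Fv$ for every final pair. The new terms are the products $W\cdot(Fv)$ over the final pairs.
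\end{enumerate}
\item \textbf{Round $\ell$.} A worker holding $A_\ell$ evaluates all terms and returns their sum.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:swap}, the products of the $J+2$ new pairs add up to $WFY^*G_k$. Hence after step $k$, the sum of $WF$ over the list equals $G_0Y^*G_1\cdots Y^*G_k$. So the new terms have the same sum as the old ones.

By induction on $k$, every $F$ is a $C$-word whose coefficients were public \emph{before} round $g$. This is because the matrices $R(FB^*)$ enter only the first components of the pairs. Every member of team $g$ can therefore compute every $F$ and every $Fv$ at the start of the round.

Since the placement is staged, $B=\sum_iB_i$, where member $i$ of the team holds $B_i$. That member sends $R(FB_i^*)$, and the master adds these replies to get $R(FB^*)$. So step (c) takes one round. Afterwards every $W$ is a $B$-word of length at most $n$ with public coefficients, which is the invariant for $g+1$. In round $\ell$, only $A_\ell$ remains. The communication is bounded in Appendix \ref{app:cost}.
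\end{proof}

A dense matrix $Q$ can be stored with the same placement as $A$ and treated as one more kind of factor in the words, with no change to the proof. The algorithm also does not rely on infinite precision. For $b$-bit integer inputs, it can be run modulo a prime of $O(n(b+\log N))$ bits.

\begin{corollary}[Krylov methods]\label{cor:krylov}
Fix $\kappa$ and $\epsilon$. On any $\ell$-staged placement, a real positive definite system $Ax=y$ of condition number at most $\kappa$ can be solved to relative error $\epsilon$ in the $A$-norm in $\ell$ rounds, with $O(N^{2-\delta})$ communication for some $\delta=\delta(\kappa,\epsilon,\ell)>0$.
\end{corollary}
\begin{proof}
Run SweepLin in parallel on the terms $Ay,\dots,A^ny$. These vectors and $y$ determine the $n$-th conjugate gradient iterate started from zero. Take $n=\lceil\sqrt\kappa\ln(2/\epsilon)\rceil$.
\end{proof}

\begin{corollary}[Stragglers]\label{cor:lcc}
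Take an $\ell$-staged placement on $P_0$ workers, and let $K=n(P_0-1)+1$. For any $P\ge K$, over a field with at least $P$ elements, there is a linear code on $P$ workers with the same storage per worker that computes $x^{(n)}$ in $\ell$ rounds, with recovery threshold $K$ and $O(N^{2-\delta})$ communication.
\end{corollary}
\begin{proof}
We use Lagrange coding \cite{lcc}. Let $D_u$ be the vector stored by original worker $u$, padded to a common length. In each round, its message is $f_u(D_u)$ for a polynomial map $f_u$ of degree at most $n$ with public coefficients. Choose a polynomial $D(\xi)$ of degree less than $P_0$ with $D(\beta_u)=D_u$ at distinct points $\beta_u$. New worker $i$ stores $D(\xi_i)$, where the $\xi_i$ are distinct, and sends $f_u(D(\xi_i))$ for all $u$. From any $K$ replies, the master interpolates $f_u(D(\xi))$ and evaluates it at $\beta_u$.
\end{proof}

\section{Trade-off Between Rounds, Storage and Workers}\label{sec:tradeoff}
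The next three theorems concern smooth $\ell$-round protocols over $\R$ that compute \eqref{eq:iter} exactly with recovery threshold $K$. They are proved in Appendices \ref{app:formulas}--\ref{app:converse}. The first shows that the number of rounds of SweepLin is optimal.

\begin{theorem}\label{thm:pass}
Let $\ell\mu<1$. A smooth protocol has communication $\Omega(N^2)$ if either
\begin{enumerate}
\item[(a)] the storage is any linear code and $n\ge2K^\ell$, or
\item[(b)] the storage is a block code and $K<(\ell\mu)^{-\lceil n/2\rceil/\ell}$.
\end{enumerate}
\end{theorem}

Combining part (a) with Theorem \ref{thm:main} on placement (ii) gives the sharp threshold.

\begin{corollary}
Fix $\ell$ and $\mu\ne1/\ell$, and consider smooth protocols with linear storage. Some fixed number of workers can compute $x^{(n)}$ in $\ell$ rounds with $o(N^2)$ communication for every fixed $n$ if and only if $\mu>1/\ell$.
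\end{corollary}

The next theorem shows that placement (iii) has the least possible storage among block codes, up to a factor that tends to two.

\begin{theorem}\label{thm:sqrt}
Let $\ell<\lceil n/2\rceil$. A smooth protocol has communication $\Omega(N^2)$ if either
\begin{enumerate}
\item[(a)] the storage is a block code with $\mu\le1/(2\sqrt K)$, or
\item[(b)] the workers store uncoded blocks and some two blocks are never stored together.
\end{enumerate}
\end{theorem}

For uncoded blocks without stragglers, this gives an exact dichotomy. If every two blocks share a worker, the placement is $q^2$-staged and the number of rounds is bounded. Otherwise subquadratic communication requires at least $n/2$ rounds.

Finally, the messages of SweepLin cannot be made nearly linear in $N$.

\begin{theorem}\label{thm:superlinear}
For any linear storage with $\mu<1$ and any $n\ge2\ell K$, a smooth protocol has communication $\Omega(N^{1+1/(\ell K)})$.
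\end{theorem}

\begin{table}[h]
\centering
\caption{Costs of $n$ iterations. Communication is per worker.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Strategy & Rounds & Storage $\mu$ & Threshold $K$ & Communication\\
\midrule
Row splitting & $n$ & $1/P$ & $P$ & $O(nN)$\\
MRPolyLin \cite{polylin} & $\ell$ & $(n/\ell+1)/m$ & $2m^{n/(2\ell)}-1$ & $2\ell N$\\
SweepLin (i) & $2$ & $2/3$ & $P=3$ & $O(N^{2-\delta})$\\
SweepLin (ii) & $\ell$ & $1/\ell+1/p$ & $P=(\ell-1)p+1$ & $O(N^{2-\delta})$\\
SweepLin (ii), coded & $\ell$ & $1/\ell+1/p$ & $n(\ell-1)p+1$ & $O(N^{2-\delta})$\\
SweepLin (iii) & $P$ & $\sim1/\sqrt P$ & $P$ & $O(N^{2-\delta})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison of the algorithms in Table \ref{tab}:} MRPolyLin has much shorter messages than SweepLin, and it also works when $\mu<1/\ell$. In that range, Theorem \ref{thm:pass}(b) shows that block codes cannot avoid a number of workers exponential in $n$, even with $o(N^2)$ communication. As $\mu$ crosses $1/\ell$, the required number falls from exponential to constant. We leave open the boundary case $\mu=1/\ell$, whether $\delta$ can be independent of $n$, and whether the converses hold for arbitrary messages over finite fields.

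\appendix
\section{Proof of Lemma \ref{lem:transpose}}\label{app:transpose}
Let $N=2^\nu$ and $\gamma=\alpha^2/25$. Identify the $N\times N$ matrices with the $\nu$-th tensor power of the $2\times2$ matrices. Each factor splits into its symmetric matrices, of dimension $3$, and its skew-symmetric matrices, of dimension $1$. Let $\mathcal E_w$ be the span of the products with $w$ skew factors and $\nu-w$ symmetric factors. Then $\dim\mathcal E_w=\binom\nu w3^{\nu-w}$, and transposition acts on $\mathcal E_w$ as $(-1)^w$.

Let $\pi_i$ be the projection of the $i$-th factor onto its skew part. The operator $\sum_{|I|=k}\prod_{i\in I}\pi_i$ acts on $\mathcal E_w$ as the scalar $\binom wk$.

Put $d=\lfloor2\gamma\nu\rfloor$. The integers $w$ with $|w-\nu/4|\le\gamma\nu$ lie among $d+1$ consecutive integers. Interpolate $(-1)^w$ at these $d+1$ points by a rational polynomial of degree at most $d$. This polynomial is integer-valued, so it equals $\sum_{k\le d}c_k\binom wk$ with integers $c_k$. Define
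\[
\Psi=\sum_{|I|\le d}c_{|I|}\prod_{i\in I}\pi_i,\qquad R(Z)=Z-\Psi(Z^\top).
\]
Then $R$ vanishes on $\mathcal E_w$ whenever $|w-\nu/4|\le\gamma\nu$. By Hoeffding's inequality,
\[
\operatorname{rank}R\le N^2\Pr\big[\,|\mathrm{Bin}(\nu,\tfrac14)-\tfrac\nu4|>\gamma\nu\,\big]\le2N^2e^{-2\gamma^2\nu}\le2N^{2-\alpha^4/320}.
\]

Every linear map on $m\times m$ matrices is a sum of $m^2$ maps $Z\mapsto SZT$, with $S$ running over the matrix units. Apply this to the factors in $I$, and tensor $S$ and $T$ with the identity on the other factors. This writes $\prod_{i\in I}\pi_i$ as a sum of $4^{|I|}$ such maps. The binary entropy satisfies $h(t)\le2\sqrt t$, so
\[
J\le\sum_{k\le d}\binom\nu k4^k\le N^{h(2\gamma)+4\gamma}\le N^{5\sqrt\gamma}=N^\alpha.\tag*{$\square$}
\]

\section{Complexity analysis of SweepLin}\label{app:cost}
Number step $k$ of round $g$ as $t=(g-1)n+k$, so that $1\le t\le T=n(\ell-1)$. Set
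\[
\alpha_T=\tfrac14,\qquad\alpha_{t-1}=\alpha_t^4/1280,\qquad\delta=\alpha_0.
\]
Then $\log(1/\delta)=O(4^T)$ and $\sum_{i\le t}\alpha_i\le2\alpha_t$.

There are $n+1$ terms initially, and step $t$ multiplies the total number of pairs by at most $N^{\alpha_t}+2\le3N^{\alpha_t}$. So there are at most $(n+1)3^TN^{2\alpha_{t-1}}$ pairs before step $t$.

\emph{Sketches:} In step $t$, each pair requires at most $2N^{2-\alpha_t^4/320}=2N^{2-4\alpha_{t-1}}$ scalars from each team member. The step therefore costs $O(N^{2-2\alpha_{t-1}})=O(N^{2-\delta})$.

\emph{Vectors:} Each round ends with $O(N^{2\alpha_T})=O(N^{1/2})$ pairs, so the vectors $Fv$ cost $O(N^{3/2})$.

\emph{Master to workers:} The master forwards the two input vectors and the values above. The structure of the lists does not depend on the input and need not be sent. The total is $O(N^{2-\delta})$, which completes the proof of Theorem \ref{thm:main}.

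\section{Lower bounds for multilinear formulas}\label{app:formulas}
Let $X_1,\dots,X_s$ be variable real $M\times M$ matrices. A \emph{formula} is a rooted tree with the following data.
\begin{itemize}
\item The root has label $\ell+1$. Labels are positive integers that strictly decrease away from the root.
\item Each $X_j$ is \emph{read} by exactly one non-root node, and every leaf reads at least one matrix.
\item The \emph{value} of a node is a vector, given by a multilinear function of the matrices it reads and the values of its children. The value of the formula is the value of its root.
\end{itemize}
The \emph{size} of a formula is the total length of its non-root values. The \emph{support} of a node is the set of indices read in its subtree. A formula is a \emph{chain} if every node has at most one child. Note that a formula vanishes whenever one of its nodes does. In the rest of this appendix, ``node'' means a non-root node.

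We use Flanders' theorem \cite{flanders}: for $\rho\le m$, a linear space of real $m\times\rho$ matrices of rank at most $r$ has dimension at most $rm$. Equivalently:
\begin{equation}\label{eq:fl}
\text{a space of $m\times\rho$ matrices of codimension at most $c$ contains one of rank at least $\rho-c/m$.}
\end{equation}

\begin{lemma}\label{lem:formula}
Let $z\in\R^M$ be nonzero. Suppose that $X_s\cdots X_1z$ is identically a sum of formulas of total size $\sigma$.
\begin{enumerate}
\item[(a)] If no formula is a chain, then $\sigma\ge M^2$.
\item[(b)] If $\ell<s$ and no node reads two matrices with consecutive indices, then $\sigma>M^2/4$.
\item[(c)] If every formula has a node whose support is not of the form $\{1,\dots,j\}$, then $\sigma\ge\frac M2\lfloor(M/2)^{1/s}\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every formula has two leaves, and hence a node whose support omits $1$. Let $\sigma_j$ be the total length of the nodes whose support omits $1$ and has maximum $j$. Choose $X_2,\dots,X_s$ in order so that all these nodes vanish. Once the earlier matrices are fixed, this imposes at most $\sigma_j$ homogeneous linear conditions on $X_j$.

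Apply \eqref{eq:fl} to the admissible matrices $X_j$, restricted to the image of $X_{j-1}\cdots X_2$. We can choose $X_j$ so that the rank of the product drops by at most $\sigma_j/M$. If $\sigma<M^2$, then $X_s\cdots X_2\ne0$, and some $X_1$ makes $X_s\cdots X_1z\ne0$. But every formula vanishes, a contradiction.

(b) Suppose $\sigma\le M^2/4$. For a tuple $X=(X_1,\dots,X_s)$, put $v_j=X_j\cdots X_1z$ and $v_0=z$. Let $\mathcal K_j(X)$ be the set of $H$ such that adding $H$ to $X_j$ changes no node of label less than $j$. It is a linear space, since each node is affine in $X_j$. We show by induction that for each $j\le s$, some $X$ satisfies
\begin{equation}\label{eq:free}
\dim\{Hv_{j-1}:H\in\mathcal K_j(X)\}\ge M/2.
\end{equation}
For $j=1$, the space $\mathcal K_1(X)$ contains every matrix, so \eqref{eq:free} holds.

Let $X$ satisfy \eqref{eq:free} for some $j<s$. Consider the nodes of label at most $j$ that read $X_{j+1}$. Let $\mathcal K'$ be the space of matrices that make all of them zero when substituted for $X_{j+1}$. It has codimension at most $\sigma$, and $\mathcal K'\subseteq\mathcal K_{j+1}(X)$. These nodes do not read $X_j$, and their children have labels less than $j$. So $\mathcal K'$ stays the same when any $H\in\mathcal K_j(X)$ is added to $X_j$.

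As $H$ varies, $v_j$ ranges over an affine space of dimension $d\ge M/2$. Choose linearly independent vectors $y_1,\dots,y_d$ in it. The annihilator of $\mathcal K'$ contains the direct sum $\bigoplus_i(\mathcal K'y_i)^\perp\otimes y_i$. Therefore $\sum_i(M-\dim\mathcal K'y_i)\le\sigma$, and some $i$ has $\dim\mathcal K'y_i\ge M-\sigma/d\ge M/2$. Choosing $H$ so that $v_j=y_i$ proves \eqref{eq:free} for $j+1$.

All nodes have label at most $\ell<s$. So \eqref{eq:free} for $j=s$ gives a change of $X_s$ that alters $v_s$ but no node, and hence no formula. This is a contradiction.

(c) The argument is a linear analogue of pointer jumping on a tree \cite{vw}. Put $t=\lfloor(M/2)^{1/s}\rfloor$, and assume $t\ge1$. Call a node \emph{bad} if its support is not of the form $\{1,\dots,j\}$. Let $\sigma_j$ be the total length of the bad nodes whose support has maximum $j$.

For $j=1,\dots,s$, we choose a list of $t$ values of $X_j$ so that all bad nodes vanish on every selection from the lists. A bad support with maximum $j$ omits a smaller index. So each value of $X_j$ must satisfy at most $\sigma_jt^{j-2}$ homogeneous linear conditions. Let $Y_j$ be the span of the vectors $X_j\cdots X_1z$ over all selections. Its dimension $\rho_j$ is at most $t^j\le M/2$, and $\rho_0=1$.

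Choose the $t$ values of $X_j$ one at a time. If $Y'$ is the part of $Y_j$ spanned so far, apply \eqref{eq:fl} to the maps $Y_{j-1}\to\R^M/Y'$ induced by the admissible matrices. Their target has dimension at least $M/2$, so the next value can add at least $\rho_{j-1}-2\sigma_jt^{j-2}/M$ dimensions. Thus
\[
\frac{\rho_j}{t^j}\ge\frac{\rho_{j-1}}{t^{j-1}}-\frac{2\sigma_j}{Mt}.
\]
Every formula vanishes on every selection, so $\rho_s=0$. Summing over $j$ gives $\sigma\ge Mt/2$.
\end{proof}

\section{From protocols to formulas}\label{app:reduction}
\textbf{Differentiating the protocol:} Fix $y$ and the $K$ replying workers, and let $c$ be the communication. We may assume that all messages are public. The replies in round $t$ are then
\[
\tau^t=g^t(A,x^{(0)},\tau^1,\dots,\tau^{t-1}),
\]
where each coordinate of $g^t$ depends on its argument $A$ only through one $L_i(A)$. The output is $g^{\ell+1}(x^{(0)},\tau^1,\dots,\tau^\ell)$.

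At the input where the protocol is smooth, differentiate the output once in a direction $h_0$ for $x^{(0)}$, and once in each of $n$ directions $H_1,\dots,H_n$ for $A$. By \eqref{eq:iter}, the result is
\begin{equation}\label{eq:sym}
\sum_{\pi}H_{\pi(n)}\cdots H_{\pi(1)}h_0,
\end{equation}
where $\pi$ runs over all permutations of $\{1,\dots,n\}$.

Repeated use of the chain rule writes the same derivative as a sum over rooted trees, labelled as in Appendix \ref{app:formulas}. Each direction is read by one node, every leaf reads a direction, and the root reads no $H_j$. The value of a node labelled $t$ is the mixed derivative of $g^t$ in the directions that the node reads and in the values of its children. Here a child labelled $t'$ supplies a direction for the argument $\tau^{t'}$. A tree has at most $(n+1)\ell$ non-root nodes, each with a value of length at most $c$. The number of trees depends only on $n$ and $\ell$.

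We can split each non-root value according to the worker that owns each coordinate. This writes a tree as a sum of \emph{assigned trees}. In an assigned tree, each non-root node belongs to one worker $i$ and depends on each $H_j$ that it reads only through $L_i(H_j)$.

\textbf{Isolating one product:} Let $2s-1\le n$. Suppose that $U_0,\dots,U_{s-1}\in\R^{N\times M}$, $V_1,\dots,V_s\in\R^{M\times N}$ and $H_1,\dots,H_s$ satisfy
\begin{equation}\label{eq:frame}
V_iU_k=0\ \text{ for all }i,k,\qquad V_iH_jU_k=0\ \text{ unless }(i,k)=(j,j-1).
\end{equation}
Fix $z\ne0$. Take $h_0=U_0z$ and $H_{s+j}=U_jV_j$ for $1\le j<s$, and let all remaining directions be $I$. Multiply \eqref{eq:sym} on the left by $V_s$ and ignore the identity factors.

By the first condition in \eqref{eq:frame}, a product vanishes if a factor $U_jV_j$ stands at either end or next to another such factor. So these $s-1$ factors must fill the $s-1$ gaps between $H_1,\dots,H_s$. The second condition then forces the order of all factors, starting from the right. Hence
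\begin{equation}\label{eq:key}
\frac{n!}{(2s-1)!}\,(V_sH_sU_{s-1})\cdots(V_1H_1U_0)\,z=\sum_{\text{trees}}V_s\cdot(\text{value of the tree}).
\end{equation}
If $H_j$ is a linear function of $X_j$ for each $j\le s$, every tree becomes a formula of size $O(c)$. To obtain it, absorb each subtree that reads none of $H_1,\dots,H_s$ into its parent as a constant.

For general linear storage, the next lemma arranges \eqref{eq:frame} inside prescribed subspaces.

\begin{lemma}\label{lem:compress}
Let $\mathcal H_1,\dots,\mathcal H_s\subseteq\R^{N\times N}$ be subspaces of dimension at least $\eta N^2$, and let $M=\lfloor\eta N/(4s)\rfloor\ge1$. There are matrices $U_k,V_i$ and linear maps $X_j\mapsto H_j\in\mathcal H_j$ that satisfy \eqref{eq:frame} and $V_jH_jU_{j-1}=X_j$.
\end{lemma}
\begin{proof}
Put $a=2sM$, and let $\mathcal H$ be one of the subspaces, so that $\dim\mathcal H\ge2aN$. We first show that $H\mapsto VHU$ maps $\mathcal H$ onto $\R^{a\times a}$ for generic $U\in\R^{N\times a}$ and $V\in\R^{a\times N}$.

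Take a generic basis $u_1,\dots,u_N$ of $\R^N$. The rank of $H\mapsto(Hu_i)_{i\in I}$ on $\mathcal H$ is submodular in $I$ and depends only on $|I|$. Its increments are the dimensions $d_k$ of the spaces
\[
Y_k=\{Hu_k:\ H\in\mathcal H,\ Hu_1=\dots=Hu_{k-1}=0\}.
\]
So $N\ge d_1\ge\dots\ge d_N$ and $\sum_kd_k=\dim\mathcal H$. If $d_a<a$, this sum is less than $2aN$. Therefore $d_1,\dots,d_a\ge a$, and a generic $V$ maps each of $Y_1,\dots,Y_a$ onto $\R^a$. With $U=[u_1\cdots u_a]$, the columns of $VHU$ can now be prescribed one after another. Surjectivity is a Zariski-open condition, so one pair $(U,V)$ works for all the $\mathcal H_j$.

Let $U'$ consist of the first $sM$ columns of $U$. The $2sM\times sM$ matrix $VU'$ has a left kernel of dimension at least $sM$. So there is an $sM\times a$ matrix $Z$ of full row rank with $ZVU'=0$. Put $V'=ZV$. Then $V'U'=0$, and $H\mapsto V'HU'$ still maps each $\mathcal H_j$ onto all $sM\times sM$ matrices. Cut $U'$ into the blocks $U_k$ and $V'$ into the blocks $V_i$. Using a linear right inverse, choose $H_j$ so that $V'H_jU'$ has $X_j$ in block $(j,j-1)$ and zeros elsewhere.
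\end{proof}

\section{Proofs of Theorems \ref{thm:pass}--\ref{thm:superlinear}}\label{app:converse}
\textbf{Arbitrary linear storage:} With Lemma \ref{lem:compress}, identity \eqref{eq:key} writes $X_s\cdots X_1z$ as a sum of formulas of total size $O(c)$, where $M=\Omega(N)$. It remains to choose the subspaces $\mathcal H_j$.

\begin{proof}[Proof of Theorem \ref{thm:pass}(a)]
Take $s=K^\ell$ and enumerate the $\ell$-tuples of workers. Let $\mathcal H_j$ be the common kernel of the maps $L_i$ in the $j$-th tuple. Its dimension is at least $(1-\ell\mu)N^2$.

In a tree that becomes a chain, at most $\ell$ nodes read all of $H_1,\dots,H_s$. In each assigned version of this tree, the workers of these nodes all belong to some tuple $j$. The node that reads $H_j$ is then zero. So all chains can be discarded, and Lemma \ref{lem:formula}(a) gives $c=\Omega(N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:superlinear}]
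Take $s=\ell K$ and $\mathcal H_j=\ker L_i$, where $i\equiv j\pmod K$. A node that reads $K$ consecutive indices from $\{1,\dots,s\}$ is zero, whichever worker it is assigned to. Discard the trees that contain such a node.

Suppose that all supports in a remaining formula have the form $\{1,\dots,j\}$. Then the formula is a chain, because distinct leaves have disjoint supports. Its at most $\ell$ non-root nodes read intervals that cover $\{1,\dots,\ell K\}$, so one of them reads $K$ consecutive indices. This is impossible, and Lemma \ref{lem:formula}(c) gives $c=\Omega(N^{1+1/s})$.
\end{proof}

\textbf{Block codes:} Let $E=\R^{q\times q}$. The linear combinations stored by worker $i$ span a subspace $\Lambda_i$ of the dual space $E^\vee$, with $\dim\Lambda_i\le\mu q^2$. Put $s=\lceil n/2\rceil$ and $M=\lfloor N/(2sq)\rfloor$.

Let $\Phi\in E^{\otimes s}$ be nonzero, and choose positions $(a_1,b_1),\dots,(a_s,b_s)$ at which it has a nonzero coordinate. Let $D_1,\dots,D_{2s}$ be $(N/q)\times M$ matrices made of disjoint sets of columns of the identity. Let $u_1,\dots,u_q$ be the standard basis of $\R^q$. For $e_1,\dots,e_s\in E$, set
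\[
U_{j-1}=u_{b_j}\otimes D_j,\qquad V_j=(u_{a_j}\otimes D_{s+j})^\top,\qquad H_j=e_j\otimes D_{s+j}X_jD_j^\top .
\]
Then \eqref{eq:frame} holds, and $V_jH_jU_{j-1}=(e_j)_{a_jb_j}X_j$. Moreover, $L_i(H_j)$ depends on $e_j$ only through $\Lambda_i$.

Both sides of \eqref{eq:key} are multilinear in $e_1,\dots,e_s$, so we may evaluate them at $\Phi$. The left side becomes a nonzero multiple of $X_s\cdots X_1z$. On the right, each tree becomes a sum of at most $q^{2s}$ formulas of the same shape, so the total size is $O(c)$. We choose $\Phi$ so that each unwanted tree contributes zero.

\begin{proof}[Proof of Theorem \ref{thm:pass}(b)]
We count dimensions, as in the partial derivative method \cite{nw}. Fix $X_1,\dots,X_s$ and a tree that becomes a chain. Splitting it into assigned trees shows that each coordinate of its value, as a multilinear form in $e_1,\dots,e_s$, lies in
\[
\sum_{i_1,\dots,i_\ell}(\Lambda_{i_1}+\dots+\Lambda_{i_\ell})^{\otimes s}.
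\]
This space does not depend on the $X_j$ or on the tree, and its dimension is at most $K^\ell(\ell\mu)^sq^{2s}<q^{2s}$. So some nonzero $\Phi$ is annihilated by all of it. Every chain then contributes zero, and Lemma \ref{lem:formula}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Put $\Gamma=\sum_i\Lambda_i\otimes\Lambda_i$. Let $\mathcal Y_j\subseteq E^{\otimes j}$ be the space of tensors whose contraction with every element of $\Gamma$, in any two adjacent positions, is zero.

Suppose that a node of a tree reads both $H_j$ and $H_{j+1}$, where $j<s$. Then, for fixed $X_1,\dots,X_s$, each coordinate of the value of the tree lies in
\[
(E^\vee)^{\otimes(j-1)}\otimes\Gamma\otimes(E^\vee)^{\otimes(s-j-1)}.
\]
So the tree contributes zero for any $\Phi\in\mathcal Y_s$. By Lemma \ref{lem:formula}(b), it suffices to show that $\mathcal Y_s\ne0$.

In case (b), let $e$ and $e'$ be the matrix units of the two blocks that are never stored together. Then $e\otimes e'\otimes e\otimes\cdots$ lies in $\mathcal Y_s$.

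In case (a), we use the argument of Golod and Shafarevich \cite{gs}. We have $\dim\Gamma\le K\mu^2q^4\le q^4/4$. For $j\ge2$, contraction in the last two positions maps $\mathcal Y_{j-1}\otimes E$ into $\mathcal Y_{j-2}\otimes\Gamma^\vee$, with kernel $\mathcal Y_j$. So the dimensions $m_j=\dim\mathcal Y_j$ satisfy
\[
m_0=1,\qquad m_1=q^2,\qquad m_j\ge q^2m_{j-1}-\tfrac14q^4m_{j-2}.
\]
By induction, $m_j\ge\frac12q^2m_{j-1}>0$ for all $j\ge1$.
\end{proof}

\end{document}
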